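\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\X}{{\sf X}}
\renewcommand{\phi}{\varphi}

\title{A Parity Argument for the Relational Syllogistic\\ with Negated Nouns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Pratt-Hartmann and Moss proved that the relational syllogistic with
negated nouns has no sound and complete finite system of syllogistic
rules, even with unrestricted \emph{reductio ad absurdum}, and whether
or not subjects may contain relative clauses. Their proof relies on
cases checked by computer. We give a short, self-contained proof in
which that case analysis is replaced by one isomorphism: a formula
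mentions at most two nouns, and so cannot detect the parity of three
bits. A further short argument shows that incompleteness already occurs
for inferences with a single verb.
\end{abstract}

\tableofcontents

\section{Introduction}

Ever since de Morgan~\cite{deMorgan}, logicians have asked how much
reasoning with transitive verbs can be captured by rules in the style
of Aristotle's. The following valid argument shows where a difficulty
may lie.
\begin{equation}
\begin{array}{l}
\textsf{Some artist is a beekeeper}\\
\textsf{Every artist is a carpenter}\\
\textsf{Every artist admires some dentist}\\
\textsf{No beekeeper admires any non-electrician}\\
\textsf{No carpenter admires any non-florist}\\
\hline
\textsf{Some electrician is a florist}
\end{array}
\label{eq:argument}
\end{equation}
Someone is an artist, a beekeeper and a carpenter; that person admires
someone who is a dentist, an electrician and a florist. The reasoning
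follows three nouns at once, although no sentence mentions more than
two. Moreover, the middle step can be repeated as often as we like.

Pratt-Hartmann and Moss~\cite{PM} determined which of several
extensions of the syllogistic have complete proof systems.
Argument~\eqref{eq:argument} belongs to their fragment $\cR^\dagger$,
which has transitive verbs and negated nouns. Their largest fragment,
$\cR^{*\dagger}$, also has relative clauses in subjects. Their study
culminates in the theorem that neither fragment has a finite, sound and
complete system of syllogistic rules, even if \emph{reductio} may be
used anywhere in a derivation~\cite[Theorem~6.12]{PM}. This is the
theorem we prove here; we do not revisit their results on smaller
fragments or on complexity.

The hard part of the original proof is to show that certain structures
agree on all formulas but two. This takes three inductions, whose base
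cases were checked by computer. We choose structures whose agreement
follows from symmetry. They consist of layers of three-bit strings, with
odd parity before a certain point and even parity after it. A formula
mentions at most two nouns, so there is a bit that it ignores, and
flipping that bit moves the point at which the parity changes.

Section~\ref{sec:prelim} fixes the definitions, and
Section~\ref{sec:main} proves the theorem. Section~\ref{sec:one}, on
which the theorem does not depend, reduces the number of verbs to one.
No result from the literature is assumed.

\section{Preliminaries}
\label{sec:prelim}

The definitions in this section are those of~\cite{PM}.

\subsection{Two syllogistic fragments}

\paragraph{Syntax}
There are two disjoint, countably infinite sets of symbols: the
\emph{unary atoms} (nouns) and the \emph{binary atoms} (verbs). A
\emph{literal} is an atom $x$ or its complement $\bar{x}$. An
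\emph{e-term} is $l$, $\exists(l,t)$ or $\forall(l,t)$, for a unary
literal $l$ and a binary literal $t$. The formulas of $\cR^{*\dagger}$
are $\exists(e,f)$ and $\forall(e,f)$, for e-terms $e$ and $f$. Those in
which at least one of $e$, $f$ is a literal make up $\cR^\dagger$.
Throughout, $\cF$ is either of these fragments. Observe that
\begin{center}
\emph{a formula contains at most two unary atoms and at most two binary atoms.}
\end{center}

\paragraph{Semantics}
A \emph{structure} $\fA$ has a non-empty domain $A$, and interprets
unary atoms as subsets of $A$ and binary atoms as subsets of $A^2$. A
bar denotes complementation in $A$ or $A^2$. An element satisfies
$\exists(l,t)$ if it is related by $t^\fA$ to some element of $l^\fA$,
and satisfies $\forall(l,t)$ if it is so related to all of them. The
formula $\exists(e,f)$ is true if $e^\fA$ meets $f^\fA$, and
$\forall(e,f)$ is true if $e^\fA\subseteq f^\fA$. Thus
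$\forall(p,\forall(\bar{q},\bar{r}))$ says that \textsf{no $p$ $r$s any
non-$q$}. Satisfiability and entailment ($\models$) have their usual
meanings.

\paragraph{Negation and absurdity}
Double bars cancel. The complement of the term $\exists(l,t)$ is
$\forall(l,\bar{t})$, and conversely. The negation of the formula
$\exists(e,f)$ is $\forall(e,\bar{f})$, and conversely. If
$\phi\in\cF$, its negation $\bar{\phi}$ is in $\cF$, contains the same
atoms, and is true exactly when $\phi$ is false. An \emph{absurdity},
written $\bot$, is any formula $\exists(e,\bar{e})$. As in~\cite{PM},
we identify $\exists(e,f)$ with $\exists(f,e)$, and $\forall(e,f)$ with
$\forall(\bar{f},\bar{e})$; this affects neither atoms nor truth values.

\subsection{Rules and indirect derivations}

A \emph{syllogistic rule} in $\cF$ consists of finitely many
$\cF$-formulas, its \emph{antecedents}, and one further $\cF$-formula,
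its \emph{consequent}. Its \emph{instances} arise by uniformly
substituting unary atoms for unary atoms and binary atoms for binary
atoms. For a set $\X$ of such rules, $\Vdash_\X$ is the least relation
between sets of $\cF$-formulas and $\cF$-formulas such that:
\begin{enumerate}
\item $\Theta\Vdash_\X\theta$ whenever $\theta\in\Theta$;
\item $\Theta_1\cup\dots\cup\Theta_m\Vdash_\X\theta$ whenever
  $\{\theta_1,\dots,\theta_m\}/\theta$ is an instance of a rule in $\X$
  and $\Theta_i\Vdash_\X\theta_i$ for each $i$;
\item $\Theta\Vdash_\X\theta$ whenever
  $\Theta\cup\{\bar{\theta}\}\Vdash_\X\bot$ for some absurdity $\bot$.
\end{enumerate}
Clause~3 is \emph{reductio ad absurdum}. The relation $\Vdash_\X$ is
\emph{sound} if it is included in $\models$, and \emph{complete} if it
includes $\models$. If it is sound, then by Clauses~1 and~2 the
antecedents of every rule instance entail its consequent.

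The following lemma disposes of \emph{reductio}. Its idea is taken
from~\cite{PM}.

\begin{lemma}
\label{lma:closed}
Suppose that a set $\Gamma\subseteq\cF$
\begin{enumerate}
\item[\rm(a)] contains no absurdity;
\item[\rm(b)] contains $\theta$ or $\bar{\theta}$, for each $\theta\in\cF$;
\item[\rm(c)] contains the consequent of every instance of a rule in
  $\X$ whose antecedents it contains.
\end{enumerate}
If $\Theta\subseteq\Gamma$ and $\Theta\Vdash_\X\theta$, then
$\theta\in\Gamma$. In particular, no absurdity is derivable from a
subset of $\Gamma$.
\end{lemma}
\begin{proof}
Use induction on the definition of $\Vdash_\X$. Clause~1 is trivial, and
Clause~2 is covered by (c). For Clause~3, suppose
$\theta\notin\Gamma$. Then $\Theta\cup\{\bar{\theta}\}\subseteq\Gamma$
by (b), so $\bot\in\Gamma$ by the inductive hypothesis, contrary to (a).
\end{proof}

\section{$\cR^\dagger$ and $\cR^{*\dagger}$: no complete indirect systems}
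\label{sec:main}

We construct an unsatisfiable set of formulas and then, given the rules,
place it inside a set $\Gamma$ as in Lemma~\ref{lma:closed}.

\paragraph{The unsatisfiable set}
Fix $n\geq 3$. Take distinct unary atoms $p_{i,c}$ ($0\leq i\leq n$,
$c=1,2,3$) and distinct binary atoms $r_1,\dots,r_n$. Let $\Delta_n$
consist of the following $\cR^\dagger$-formulas, which iterate
Argument~\eqref{eq:argument} and deny its conclusion:
\begin{align}
&\exists(p_{0,1},p_{0,2}),\qquad \forall(p_{0,1},p_{0,3})
  \label{eq:start}\\
&\forall(p_{i-1,1},\exists(p_{i,1},r_i))
  && (1\leq i\leq n) \label{eq:step}\\
&\forall(p_{i-1,c},\forall(\bar{p}_{i,c},\bar{r}_i))
  && (1\leq i\leq n,\ c=2,3) \label{eq:carry}\\
&\forall(p_{n,2},\bar{p}_{n,3}). \label{eq:end}
\end{align}

\begin{lemma}
\label{lma:unsat}
$\Delta_n$ is unsatisfiable.
\end{lemma}
\begin{proof}
In a model of $\Delta_n$, some element satisfies $p_{0,1}$, $p_{0,2}$
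and $p_{0,3}$, by~\eqref{eq:start}. If an element satisfies $p_{i-1,1}$,
$p_{i-1,2}$ and $p_{i-1,3}$, then by~\eqref{eq:step} it has an
$r_i$-successor satisfying $p_{i,1}$, and by~\eqref{eq:carry} this
successor also satisfies $p_{i,2}$ and $p_{i,3}$. At $i=n$ we
contradict~\eqref{eq:end}.
\end{proof}

\paragraph{The structures}
For $1\leq j\leq n$, the structure $\fA_j$ has layers $0,\dots,n$. Layer
$i$ consists of the pairs $(i,v)$, where the bit string $v=v_1v_2v_3$ is
drawn from the following table.
\[
\begin{array}{c|l}
\text{layer} & \text{strings}\\ \hline
i=0 & 111\\
0<i<j & 111,\ 100,\ 010,\ 001\quad\text{(all strings of odd parity)}\\
j\leq i<n & 110,\ 101,\ 011,\ 000\quad\text{(all strings of even parity)}\\
i=n & 110,\ 101
\end{array}
\]
The atom $p_{i,c}$ holds of the elements $(i,v)$ with $v_c=1$. The atom
$r_i$ relates $(i-1,v)$ to $(i,v)$ whenever both are present, and
relates nothing else. All other atoms are empty.

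\begin{lemma}
\label{lma:true}
Every formula of $\Delta_n$ is true in $\fA_j$, except possibly
\eqref{eq:step} with $i=j$.
\end{lemma}
\begin{proof}
Formulas~\eqref{eq:start} and~\eqref{eq:end} are read off the first and
last rows of the table. Formulas~\eqref{eq:carry} hold because $r_i$
leaves strings unchanged. For~\eqref{eq:step}, each string in layer
$i-1$ that begins with $1$ must recur in layer $i$. If $i<j$, the string
is odd, and layer $i$ has all odd strings. If $i>j$, the string is $110$
or $101$, and layer $i$ has both.
\end{proof}

The next lemma is the heart of the proof.

\begin{lemma}
\label{lma:flip}
If neither $r_j$ nor $r_h$ occurs in the $\cR^{*\dagger}$-formula
$\phi$, then $\fA_j\models\phi$ if and only if $\fA_h\models\phi$.
\end{lemma}
\begin{proof}
We may assume $j<h$. As $\phi$ contains at most two unary atoms, there
is a $c\in\{1,2,3\}$ such that none of $p_{0,c},\dots,p_{n,c}$ occurs in
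$\phi$. Let $\pi$ flip bit $c$ in layers $j,\dots,h-1$, and fix all
other layers pointwise.

Layers $j,\dots,h-1$ consist of the even strings in $\fA_j$ and of the
odd strings in $\fA_h$, and all other layers are the same in the two
structures. So $\pi$ is a bijection from the domain of $\fA_j$ to that
of $\fA_h$. It respects $p_{i,d}$ for $d\neq c$. It respects $r_i$ for
$i\neq j,h$, because it then flips both of the layers $i-1$ and $i$, or
neither. Hence $\pi$ is an isomorphism between the reducts of $\fA_j$
and $\fA_h$ to the atoms of $\phi$.
\end{proof}

\begin{theorem}[Pratt-Hartmann and Moss]
\label{theo:main}
Let $\cF$ be $\cR^\dagger$ or $\cR^{*\dagger}$, and let $\X$ be a finite
set of syllogistic rules in $\cF$. If $\Vdash_\X$ is sound, then it is
not complete.
\end{theorem}
\begin{proof}
Let $k$ bound the number of antecedents of the rules in $\X$, and put
$n=2k+3$. Call an index $j\in\{1,\dots,n\}$ \emph{free for} a formula if
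$r_j$ does not occur in it. Any $k+1$ formulas contain at most $2k+2$
binary atoms, so they have a free index in common. Define
\[
\Gamma=\{\phi\in\cF \mid \fA_j\models\phi \text{ for some $j$ free for $\phi$}\}.
\]
By Lemma~\ref{lma:flip},
\begin{equation}
\text{if $j$ is free for $\phi$, then}\quad
\phi\in\Gamma \iff \fA_j\models\phi.
\label{eq:local}
\end{equation}
We check the hypotheses of Lemma~\ref{lma:closed}.
\begin{enumerate}
\item[(a)] Each member of $\Gamma$ is true in some structure, and so is
  not an absurdity.
\item[(b)] Given $\theta$, take $j$ free for $\theta$, and hence for
  $\bar{\theta}$. One of the two is true in $\fA_j$, and so is in
  $\Gamma$.
\item[(c)] Given a rule instance with antecedents in $\Gamma$, take $j$
  free for all its formulas, of which there are at most $k+1$.
  By~\eqref{eq:local}, the antecedents are true in $\fA_j$. By soundness
  so is the consequent, which is therefore in $\Gamma$.
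\end{enumerate}
Now $\Delta_n\subseteq\Gamma$ by Lemma~\ref{lma:true}, so no absurdity
is derivable from $\Delta_n$. But $\Delta_n\models\bot$ by
Lemma~\ref{lma:unsat}.
\end{proof}

\section{One verb is enough}
\label{sec:one}

The sets $\Delta_n$ use $n$ verbs, whereas the counterexamples
of~\cite{PM} use two. The number of verbs plays no part in
Theorem~\ref{theo:main}, but it is easily reduced to one.

Obtain $\Delta'_n$ from $\Delta_n$ by replacing every $r_i$ by one
binary atom $r$. Obtain $\fB_j$ from $\fA_j$ by interpreting $r$ as the
union of the $r_i$, and every other binary atom as empty.
Lemmas~\ref{lma:unsat} and~\ref{lma:true} hold for $\Delta'_n$ and
$\fB_j$, with the same proofs. Call $j$ \emph{clear of} $\phi$ if
$1<j<n$ and no atom $p_{j-1,c}$ or $p_{j,c}$ occurs in $\phi$.

\begin{lemma}
\label{lma:one}
If $j$ and $h$ are clear of the $\cR^{*\dagger}$-formula $\phi$, then
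$\fB_j\models\phi$ if and only if $\fB_h\models\phi$.
\end{lemma}
\begin{proof}
Assume $j<h$, and define $\pi$ as in Lemma~\ref{lma:flip}. It shows that
each unary literal over the atoms of $\phi$ has equally many elements in
the two structures.

Every element has at most one $r$-successor. Let its \emph{profile}
record whether it has one, and which unary atoms of $\phi$ hold of the
element and of its successor, if any. The profile determines which of
the two e-terms of $\phi$ the element satisfies. Indeed, for a binary
atom $s$, it satisfies $\exists(l,s)$ just when the number of its
$s$-successors in $l$ is positive, and $\exists(l,\bar{s})$ just when
that number is less than the size of $l$; the other non-literal e-terms
are complements of these. So it suffices to show that the same profiles
occur in $\fB_j$ and $\fB_h$.

Outside layers $j-1$ and $h-1$, the map $\pi$ preserves profiles. No
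element of these two layers, and no successor of such an element,
satisfies a unary atom of $\phi$. In $\fB_j$, all elements of layer
$h-1$ have successors and none of layer $j-1$ does; in $\fB_h$ it is the
other way round. So these layers contribute the same two profiles to
both structures.
\end{proof}

\begin{theorem}
\label{theo:one}
Let $\X$ be a set of syllogistic rules in $\cF$, each with at most $k$
antecedents, such that $\Vdash_\X$ is sound. Then no absurdity is
derivable from $\Delta'_{4k+7}$, although this is an unsatisfiable set
of $\cR^\dagger$-formulas with only one binary atom.
\end{theorem}
\begin{proof}
Put $n=4k+7$. Of the $4k+5$ indices $j$ with $1<j<n$, at most four fail
to be clear of a given formula. So some index is clear of any given
$k+1$ formulas. Also, $i$ is not clear of the $i$th formula of the
form~\eqref{eq:step}. Now repeat the proof of Theorem~\ref{theo:main},
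with `clear of' for `free for', $\fB_j$ for $\fA_j$, $\Delta'_n$ for
$\Delta_n$, and Lemma~\ref{lma:one} for Lemma~\ref{lma:flip}.
\end{proof}

\section{Relation to other work}

\paragraph{The original proof}
The plan of our proof is that of~\cite[Section~6]{PM}. From there come
the chain along which three nouns are carried, the idea of breaking it
at a link which a given rule instance does not involve, and the
observation that \emph{reductio} adds nothing to a set which already
decides every formula. There, the set $\Gamma$ is the theory of a
specially designed structure with one formula negated, and it is
compared with the theories of further structures in Lemma~6.6 and the
computer-assisted Claims~6.7--6.9. What is new here is the family
$\fA_j$, for which Lemma~\ref{lma:flip} does the whole comparison, and
the definition of $\Gamma$ that this permits: we never have to work out
what the theories of the structures are. We know of no other
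unconditional proof of the theorem.

\paragraph{Other syllogistic fragments}
Pratt-Hartmann used the same general plan for the numerical
syllogistic~\cite{numerical} and the syllogistic with
unity~\cite{unity}. He also showed, for the Hamiltonian syllogistic and
its relatives, that a finite, sound and complete indirect system puts
satisfiability in \textsc{NPTime}~\cite[Proposition~3.3]{hamilton}.
That reasoning, combined with the \textsc{ExpTime}-hardness of
$\cR^\dagger$~\cite{PM}, yields Theorem~\ref{theo:main} only under the
unproved assumption that \textsc{NPTime} $\neq$ \textsc{ExpTime}.
Kruckman and Moss~\cite{KM} prove a non-existence theorem for systems
without \emph{reductio}, in a language with nested terms. Our argument
makes no claim about such languages.

\paragraph{Parity and bounded rules}
Hiding a contradiction in a parity defect that can be moved out of sight
is a well-known device. It underlies Tseitin's formulas~\cite{tseitin}
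and the graphs of Cai, F\"urer and Immerman~\cite{CFI}, and
Lemma~\ref{lma:flip} is a very simple case of it. Refuting
axiomatizability by a set that is closed under all valid inferences with
boundedly many premises is likewise familiar from the theory of database
dependencies~\cite{CFP}.

\section{Conclusions}

We have given an elementary proof that neither $\cR^\dagger$ nor
$\cR^{*\dagger}$ has a finite, sound and complete system of syllogistic
rules with \emph{reductio}. We have also seen that incompleteness
persists for infinite sound rule sets with a bounded number of
antecedents, and for inferences with one verb. The cause is visible in
Argument~\eqref{eq:argument}: these fragments can force three nouns to
hold together along a chain of any length, while each of their formulas
sees only two.

\begin{thebibliography}{10}

\bibitem{CFI}
J.-Y. Cai, M. F\"urer and N. Immerman.
An optimal lower bound on the number of variables for graph identification.
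\emph{Combinatorica}, 12:389--410, 1992.

\bibitem{CFP}
M.~A. Casanova, R. Fagin and C.~H. Papadimitriou.
Inclusion dependencies and their interaction with functional dependencies.
\emph{Journal of Computer and System Sciences}, 28:29--59, 1984.

\bibitem{deMorgan}
A. de Morgan. \emph{Formal Logic}. Taylor and Walton, London, 1847.

\bibitem{KM}
A. Kruckman and L.~S. Moss.
Exploring the landscape of relational syllogistic logics.
arXiv:1809.00656, 2018.

\bibitem{numerical}
I. Pratt-Hartmann.
No syllogisms for the numerical syllogistic.
In \emph{Languages: From Formal to Natural}, LNCS 5533. Springer, 2009.

\bibitem{hamilton}
I. Pratt-Hartmann. The Hamiltonian syllogistic. arXiv:1011.2973, 2010.

\bibitem{unity}
I. Pratt-Hartmann. The syllogistic with unity. arXiv:1110.2317, 2011.

\bibitem{PM}
I. Pratt-Hartmann and L.~S. Moss.
Logics for the relational syllogistic.
\emph{Review of Symbolic Logic}, 2:647--683, 2009.
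Numbering follows arXiv:0808.0521.

\bibitem{tseitin}
G.~S. Tseitin.
On the complexity of derivation in propositional calculus.
In \emph{Studies in Constructive Mathematics and Mathematical Logic,
Part II}, pages 115--125, 1968.

\end{thebibliography}
\end{document}
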